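# Quasi-Nash Equilibria in Nonconvex Cognitive Radio Games: A Short Existence Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we revisit the Cognitive Radio (CR) game of Pang and Scutari, in which $Q$ secondary users choose sensing times, detection thresholds, and powers over $N$ subcarriers, under nonconvex local and global interference constraints. Their main theorem states that a feasible game has a nonempty bounded set of Quasi-Nash Equilibria (QNE), and that some user transmits at every QNE and at every local Nash equilibrium. The theorem tacitly needs positive interference limits and at least one usable link. Under exactly these conditions, we derive it from one identity and Brouwer's fixed-point theorem. The idea is to compare each point with its own copy in which powers and multipliers are set to zero and the sensing parameters are kept. All the interference terms then cancel, and no derivative with respect to a sensing parameter has to be computed. The argument also shows that the multipliers, weighted by the interference limits, sum to less than $QN$ when rates are measured in nats.

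## 1 Introduction and Motivation

In a CR network, secondary users (SUs) sense a licensed band and transmit where they detect no primary user (PU). Since detection can fail, the average interference caused by an SU is a sum of products of a missed detection probability and a power. When sensing and transmission are optimized together, these products make the strategy sets nonconvex. The payoffs are not concave either, and the price that enforces the global interference limit has no a priori bound.

Pang and Scutari [1] therefore study the QNE of this game, which are the solutions of the players' joint first-order conditions, written as a Variational Inequality (VI). Their main result [1, Theorem 6] is that QNE exist, form a bounded set, and are nontrivial. The difficulty lies in bounding the price and the multipliers. This paper shows that the linearity of the interference in the powers is enough to do so.

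### 1.1 Related work

The relevant literature falls into three groups.

**– Existence from a fixed reference point** [1, 2]. A general theory of QNE is developed in [2]; see also [3] for a related sensing game. The proof sketched in [1], which is the simplest one we know of, applies a coercivity criterion [4, Proposition 2.2.3] at one fixed point. That point has zero powers and multipliers, the longest sensing times, and the lowest thresholds. The resulting inequality contains the sensing derivatives of both throughput and interference. The interference derivatives carry the unknown multipliers, and are removed by a sign argument based on the monotonicity of the missed detection probability. The throughput derivatives are estimated through the Gaussian density and the ranges of the variables. The statement on local equilibria rests on a separate result, [1, Proposition 5], based on Abadie's constraint qualification.

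**– Truncation and fixed points** [5–8]. It is classical to solve a VI on a compact subset by Brouwer's theorem and then to check that the truncation is inactive [5], [6, Chapter I]. Comparison points that depend on the point being tested are also classical [7]. The companion paper [8] of Scutari and Pang truncates the price and bounds the multipliers in a variant of the present game. It obtains Nash equilibria, under additional positive definiteness conditions on the Hessians of the Lagrangians.

**– Recent general results** [9–11]. These cover weakly convex objectives on compact convex sets [9], playerwise concave payoffs and coupling constraints [10], and VIs whose normal map satisfies coercivity and nonsingularity conditions [11]. The present game lacks the convexity required in [9, 10], and the conditions of [11] would need a verification of their own.

### 1.2 Main contributions

We keep the zero powers and multipliers of the reference point in [1], and we use the classical truncation device. The new step is to let the comparison point *inherit the sensing parameters of the point being tested*. This turns the chain of estimates in [1] into an exact identity. Our contributions are as follows.

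- We give a complete proof of [1, Theorem 6], under two tacit conditions which we show to be necessary. Its only non-elementary ingredient is Brouwer's theorem. It needs no coercivity theorem, no constraint qualification, no monotonicity of the detector, and no estimate on a sensing derivative.
- We obtain the multiplier bound $QN$. The bound in [1] depends on the sensing ranges and grows with the signal-to-noise ratios.
- We show that the same proof covers the equi-sensing game, uniformly in its penalty parameter, as well as several PUs and other smooth detectors.

Secs. 2 and 3 recall the model and the game. Sec. 4 defines the equilibria and states the theorem, Sec. 5 gives the extensions, and Sec. 6 concludes. The entire proof of the theorem is in the Appendix.

## 2 System Model

There are $Q$ SUs, indexed by $q$ and $r$, and $N$ subcarriers, indexed by $k$. We work in the transformed sensing variables in which the theorem of [1] is stated. Our $\tau_q$ and $\gamma_{q,k}$ are the $\widehat\tau_q$ and $\widehat\gamma_{q,k}$ of that paper.

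### 2.1 The sensing phase

SU $q$ chooses a sensing time $\tau_q$ and thresholds $\boldsymbol\gamma_q=(\gamma_{q,k})_{k=1}^N$. Let $\Phi$ be the standard normal distribution function. On carrier $k$, the false alarm probability is $1-\Phi(\gamma_{q,k})$ and the missed detection probability is $\Phi(\zeta_{q,k})$, where

$$
\zeta_{q,k}\triangleq\frac{\sigma_{q,k|0}\,\gamma_{q,k}-\Delta_{q,k}\,\tau_q}{\sigma_{q,k|1}}
$$

and $\sigma_{q,k|0},\sigma_{q,k|1},\Delta_{q,k}$ are positive constants. (One display in [1] prints $1-\Phi(\zeta_{q,k})$ for the missed detection probability. Our proof is valid with either expression.) The sensing constraints are

$$
\tau_q^{\min}\le\tau_q\le\tau_q^{\max},\qquad \gamma_{q,k}\ge\widehat\beta_{q,k},\qquad \zeta_{q,k}\le\widehat\alpha_{q,k}\qquad\forall k. \tag{1}
$$

Here $\widehat\alpha_{q,k}$ and $\widehat\beta_{q,k}$ are given, and $0<\tau_q^{\min}<\tau_q^{\max}<\sqrt{f_qT_q}$, with $f_q$ the sampling frequency and $T_q$ the frame length.

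### 2.2 The transmission phase

Given a budget $P_q\ge0$ and masks $p_{q,k}^{\max}\ge0$, SU $q$ chooses its powers in

$$
\mathcal P_q\triangleq\Big\{\mathbf p_q\in\mathbb R^N:\ \sum_k p_{q,k}\le P_q,\quad 0\le p_{q,k}\le p_{q,k}^{\max}\ \ \forall k\Big\}.
$$

Its strategy is $\mathbf x_q=(\tau_q,\mathbf p_q,\boldsymbol\gamma_q)$, and the strategy profile is $\mathbf x=(\boldsymbol\tau,\mathbf p,\boldsymbol\gamma)$.

**Opportunistic throughput.** With channel gains $h_{rq,k}=|H_{rq}(k)|^2\ge0$ and noise variances $\sigma_{q,k}^2>0$, the throughput of SU $q$, in nats, is

$$
R_q(\mathbf x)\triangleq\sum_k a_{q,k}\log\left(1+\frac{h_{qq,k}\,p_{q,k}}{\sigma_{q,k}^2+\sum_{r\ne q}h_{rq,k}\,p_{r,k}}\right),
\qquad
a_{q,k}\triangleq\Big(1-\frac{\tau_q^2}{f_qT_q}\Big)\Phi(\gamma_{q,k}).
$$

Under (1) we have $0<a_{q,k}<1$.

**Probabilistic interference constraints.** Given weights $w_{q,k}>0$, the average interference generated by SU $q$ is

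$$
J_q(\mathbf x_q)\triangleq\sum_k m_{q,k}\,p_{q,k},\qquad m_{q,k}\triangleq w_{q,k}\,\Phi(\zeta_{q,k}).
$$

Neither $a_{q,k}$ nor $m_{q,k}$ depends on the powers. The local and global constraints are

$$
I_q(\mathbf x_q)\triangleq J_q(\mathbf x_q)-I_q^{\max}\le0,\qquad I(\mathbf x)\triangleq\sum_qJ_q(\mathbf x_q)-I^{\max}\le0 .
$$

## 3 The Joint Sensing and Transmission Game

Let $\mathcal Y_q$ be the set of $\mathbf x_q$ satisfying (1) and $\mathbf p_q\in\mathcal P_q$. Put $\mathcal Y\triangleq\prod_q\mathcal Y_q$ and $\mathcal X_q\triangleq\{\mathbf x_q\in\mathcal Y_q: I_q(\mathbf x_q)\le0\}$.

> **Players' optimization.** Given the rivals' strategies $\mathbf x_{-q}$ and the price $\pi$, player $q$ solves
> $$\underset{\mathbf x_q\in\mathcal X_q}{\text{maximize}}\quad R_q(\mathbf x_q,\mathbf x_{-q})-\pi\,I(\mathbf x_q,\mathbf x_{-q}).\tag{2}$$
> **Price equilibrium.** The price satisfies
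> $$\pi\ge0,\qquad I(\mathbf x)\le0,\qquad \pi\,I(\mathbf x)=0.\tag{3}$$

We make explicit two conditions that are tacit in [1]. Remark 5 shows that the theorem is false whenever either one fails.

**(A1)** The limits $I^{\max},I_1^{\max},\dots,I_Q^{\max}$ are positive.

**(A2)** At least one pair $(q,k)$ is *usable*, meaning that $h_{qq,k}$, $P_q$, and $p_{q,k}^{\max}$ are positive.

## 4 Solution Analysis

### 4.1 Feasibility conditions

Each $\mathcal Y_q$ is a bounded polyhedron, since (1) bounds every threshold from both sides. Under the first two constraints in (1), all the $\zeta_{q,k}$ are smallest at $\tau_q=\tau_q^{\max}$ and $\gamma_{q,k}=\widehat\beta_{q,k}$. Hence $\mathcal Y$ is nonempty if and only if

$$
\sigma_{q,k|0}\,\widehat\beta_{q,k}-\sigma_{q,k|1}\,\widehat\alpha_{q,k}\le\Delta_{q,k}\,\tau_q^{\max}\qquad\forall q,k. \tag{4}
$$

### 4.2 Local and quasi-Nash equilibria

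Both definitions below are those of [1].

**Definition 1.** A pair $(\mathbf x^\star,\pi^\star)$ is a *Local Nash Equilibrium* (LNE) if it satisfies (3) and each $\mathbf x_q^\star$ is a local maximizer of (2), given $\mathbf x_{-q}^\star$ and $\pi^\star$.

Attach a multiplier $\lambda_q$ to the constraint $I_q\le0$, and let $\mathcal L_q\triangleq R_q-\pi I-\lambda_qI_q$. For $\mathbf z=(\mathbf x,\pi,\boldsymbol\lambda)$, define

$$
\boldsymbol\Psi(\mathbf z)\triangleq\Big(\big(-\nabla_{\mathbf x_q}\mathcal L_q\big)_{q=1}^Q,\ \ -I(\mathbf x),\ \ \big(-I_q(\mathbf x_q)\big)_{q=1}^Q\Big),
\qquad
\mathcal S\triangleq\mathcal Y\times\mathbb R_+\times\mathbb R_+^Q .
$$

All the functions involved are smooth near $\mathcal Y$, so $\boldsymbol\Psi$ is continuous on $\mathcal S$.

**Definition 2.** A *QNE* is a solution of the VI$(\mathcal S,\boldsymbol\Psi)$, that is, a point $\mathbf z^\star\in\mathcal S$ such that

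$$
(\mathbf z-\mathbf z^\star)^T\boldsymbol\Psi(\mathbf z^\star)\ge0 \tag{5}
$$

for all $\mathbf z\in\mathcal S$. A QNE or an LNE is *trivial* if $\mathbf p^\star=\mathbf 0$.

### 4.3 Connection between LNE and QNE

The next statement is [1, Proposition 5]. Our proof of the main theorem does not use it. We include it because it too follows by switching the powers off.

**Proposition 3.** *Under (A1), for every LNE $(\mathbf x^\star,\pi^\star)$ there is a $\boldsymbol\lambda^\star$ such that $(\mathbf x^\star,\pi^\star,\boldsymbol\lambda^\star)$ is a QNE.*

*Proof.* We use the Fritz John rule [12, Theorem 6.1.1] in the following form. Let $f,g$ be continuously differentiable, let $C$ be closed and convex, and let $u^\star$ be a local maximizer of $f$ on $\{u\in C:g(u)\le0\}$. Then there are $\eta_0,\eta\ge0$, not both zero, with $\eta\,g(u^\star)=0$ and

$$
(u-u^\star)^T\big(\eta_0\nabla f(u^\star)-\eta\nabla g(u^\star)\big)\le0\qquad\forall u\in C.
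$$

Apply this to (2), with $C=\mathcal Y_q$ and $g=I_q$. If $\eta_0=0$, then $\eta>0$ and $J_q(\mathbf x_q^\star)=I_q^{\max}>0$. But $u=(\tau_q^\star,\mathbf 0,\boldsymbol\gamma_q^\star)$ gives $\eta J_q(\mathbf x_q^\star)\le0$, a contradiction. So we may set $\lambda_q^\star=\eta/\eta_0$. The resulting inequalities for all $q$, together with $I_q(\mathbf x_q^\star)\le0$, $\lambda_q^\star I_q(\mathbf x_q^\star)=0$, and (3), give (5). $\square$

### 4.4 Existence of a QNE

The following is [1, Theorem 6], with an explicit bound added.

**Theorem 4.** *Assume (A1) and (A2), and suppose that $\mathcal S$ is nonempty, i.e., that (4) holds. Then:*

*(a) the game (2)–(3) has a QNE;*

*(b) the set of QNE is bounded, and every QNE satisfies*

$$
\pi^\star I^{\max}+\sum_{q=1}^Q\lambda_q^\star I_q^{\max}<QN; \tag{6}
$$

*(c) every QNE and every LNE is nontrivial.*

*Proof.* The proof is given in the Appendix. $\square$

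The bound (6) has a simple meaning. At an equilibrium, its left side is the total amount that the SUs are charged for interference. An SU can always lower its power, so on each carrier it pays at most its power times its marginal throughput. For a logarithmic rate, this product is less than one nat.

**Remark 5 (Necessity of the assumptions).** Let $\mathcal S$ be nonempty. If an interference limit is negative, the corresponding constraint cannot hold, and there is no QNE. If $I_q^{\max}=0$, every QNE has $\mathbf p_q^\star=\mathbf 0$ and $I_q=0$. Increasing $\lambda_q^\star$ then only increases the $\mathbf p_q$-components of $\boldsymbol\Psi$, which preserves (5). The set of QNE is thus empty or unbounded. The same applies to $\pi^\star$ if $I^{\max}=0$. Finally, if (A1) holds and (A2) fails, every $R_q$ vanishes on $\mathcal Y$, and each point of $\mathcal S$ with $\mathbf p=\mathbf 0$, $\pi=0$, $\boldsymbol\lambda=\mathbf 0$ is a trivial QNE.

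## 5 Extension of the Framework

The proof uses nothing about the sensing components of $\boldsymbol\Psi$ except their continuity. It therefore covers the following variants, still assuming a nonempty $\mathcal Y$, positive limits, and a usable pair.

**The equi-sensing case.** To align the sensing times, [1] subtracts from the payoff of player $q$ the penalty

$$
\frac c2\Big(\frac{\tau_q}{\sqrt{f_q}}-\frac1Q\sum_r\frac{\tau_r}{\sqrt{f_r}}\Big)^2,\qquad c>0 .
$$

This term does not depend on the powers, so Theorem 4 holds with the same proof. Since (6) does not involve $c$, every sequence of QNE with $c\to\infty$ has a limit point. This is the first assertion of [1, Theorem 7]; we do not treat its other assertions.

**Several PUs, or no pricing.** Each further local or global interference constraint has its own multiplier, whose interference terms cancel in (8) in the same way. The left side of (6) becomes the sum over all constraints of multiplier times limit, and the right side remains $QN$. For the game without a global constraint, delete $\pi$ and $I$ throughout.

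**Other detectors.** The constraints (1) may be replaced by any nonempty compact convex set of sensing parameters. The coefficients $a_{q,k}$ and $m_{q,k}$ may be any continuously differentiable functions of these parameters with $0<a_{q,k}\le1$.

## 6 Conclusions

We gave a short proof of the existence theorem of Pang and Scutari for feasible games with positive interference limits and a usable link. Switching off the powers and multipliers at fixed sensing parameters cancels the nonconvex interference terms in the VI. The one inequality that remains yields the existence, boundedness, and nontriviality of the QNE, with a multiplier bound that does not depend on the channels or the detector.

## Appendix: Proof of Theorem 4

**The identity.** The $p_{q,k}$-component of $\boldsymbol\Psi(\mathbf z)$ is $(\pi+\lambda_q)\,m_{q,k}-\rho_{q,k}$, where

$$
\rho_{q,k}\triangleq\frac{\partial R_q}{\partial p_{q,k}}=\frac{a_{q,k}\,h_{qq,k}}{\sigma_{q,k}^2+\sum_{r=1}^Qh_{rq,k}\,p_{r,k}},
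\qquad\text{so that}\qquad p_{q,k}\,\rho_{q,k}<1\ \text{ on }\mathcal Y. \tag{7}
$$

For $\mathbf z\in\mathcal S$, put $B(\mathbf z)\triangleq\pi I^{\max}+\sum_q\lambda_qI_q^{\max}$. Let $\mathbf z^\circ\in\mathcal S$ be obtained from $\mathbf z$ by setting $\mathbf p$, $\pi$, and $\boldsymbol\lambda$ to zero and keeping $\boldsymbol\tau$ and $\boldsymbol\gamma$. Then

$$
\begin{aligned}
(\mathbf z^\circ-\mathbf z)^T\boldsymbol\Psi(\mathbf z)
&=\sum_{q,k}p_{q,k}\,\rho_{q,k}-\sum_q(\pi+\lambda_q)J_q+\pi\Big(\sum_qJ_q-I^{\max}\Big)+\sum_q\lambda_q\big(J_q-I_q^{\max}\big)\\
&=\sum_{q,k}p_{q,k}\,\rho_{q,k}-B(\mathbf z).
\end{aligned}\tag{8}
$$

Consequently, if $\mathbf z^\star\in\mathcal S$ satisfies (5) at the single point $\mathbf z=(\mathbf z^\star)^\circ$, then

$$
B(\mathbf z^\star)\le\sum_{q,k}p_{q,k}^\star\,\rho_{q,k}(\mathbf x^\star)<QN. \tag{9}
$$

**(a)** The set $\mathcal K\triangleq\{\mathbf z\in\mathcal S:B(\mathbf z)\le QN\}$ is convex, is compact by (A1), and contains $\mathbf z^\circ$ for every $\mathbf z\in\mathcal S$. Let $\Pi_{\mathcal K}$ be the Euclidean projection onto $\mathcal K$. By Brouwer's theorem, every continuous self-map of a nonempty compact convex subset of $\mathbb R^n$ has a fixed point. Hence there is a $\mathbf z^\star\in\mathcal K$ with $\mathbf z^\star=\Pi_{\mathcal K}(\mathbf z^\star-\boldsymbol\Psi(\mathbf z^\star))$. By the characterization of the projection, (5) holds for all $\mathbf z\in\mathcal K$, so (9) gives $B(\mathbf z^\star)<QN$. For any $\mathbf z\in\mathcal S$, the point $\mathbf z^\star+t(\mathbf z-\mathbf z^\star)$ therefore lies in $\mathcal K$ for small $t>0$. Inserting it in (5) and dividing by $t$ gives (5) at $\mathbf z$. Thus $\mathbf z^\star$ is a QNE.

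**(b)** Every QNE satisfies (9). This gives (6) and places the QNE in the compact set $\mathcal K$.

**(c)** Let $(q,k)$ be usable. At a trivial QNE, (9) gives $B(\mathbf z^\star)\le0$, so $\pi^\star=0$ and $\boldsymbol\lambda^\star=\mathbf 0$. The $p_{q,k}$-component of $\boldsymbol\Psi(\mathbf z^\star)$ is then $-\rho_{q,k}<0$. A small increase of $p_{q,k}$ stays in $\mathcal S$ and violates (5).

At a trivial LNE, $I=-I^{\max}<0$ and $I_q=-I_q^{\max}<0$. Hence $\pi^\star=0$ by (3), and a small increase of $p_{q,k}$ stays in $\mathcal X_q$. Since $\rho_{q,k}>0$, it raises the payoff of player $q$, contradicting local optimality. $\square$

## References

[1] J.-S. Pang and G. Scutari, "Joint sensing and power allocation in nonconvex cognitive radio games: Quasi-Nash equilibria," arXiv:1212.6225, 2012.

[2] J.-S. Pang and G. Scutari, "Nonconvex games with side constraints," *SIAM J. Optim.*, vol. 21, 2011.

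[3] X. Huang, B. Beferull-Lozano, and C. Botella, "Quasi-Nash equilibria for non-convex distributed power allocation games in cognitive radios," *IEEE Trans. Wireless Commun.*, vol. 12, 2013.

[4] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.

[5] P. Hartman and G. Stampacchia, "On some non-linear elliptic differential-functional equations," *Acta Math.*, vol. 115, 1966.

[6] D. Kinderlehrer and G. Stampacchia, *An Introduction to Variational Inequalities and Their Applications*. Academic Press, 1980.

[7] S. Karamardian, "Generalized complementarity problem," *J. Optim. Theory Appl.*, vol. 8, 1971.

[8] G. Scutari and J.-S. Pang, "Joint sensing and power allocation in nonconvex cognitive radio games: Nash equilibria and distributed algorithms," arXiv:1212.6437.

[9] Z. Xiao and U. V. Shanbhag, "Equilibrium invariance, proximality, and surrogation: Moreau-smoothed best-response pathways in stochastic nonsmooth games," arXiv:2603.00934, 2026.

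[10] P. Jordan and M. Kamgarpour, "Nash equilibria in games with playerwise concave coupling constraints: Existence and computation," arXiv:2509.14032, 2025.

[11] S. Arefizadeh and A. Nedić, "Existence of solutions for non-monotone variational inequalities and implications for games," *J. Optim. Theory Appl.*, vol. 210, art. 23, 2026.

[12] F. H. Clarke, *Optimization and Nonsmooth Analysis*. Wiley, 1983.
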